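\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{Uniform Hoeffding Expansions from Rademacher Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistic is applied to the values of a function on $n$ independent
observations, and the function ranges over a finite class of $[0,1]$-valued
functions. Let $r$ be the normalized Rademacher average of the class plus
$\sqrt{\ln(n/\delta)/n}$. If the mixed partial derivatives of the statistic in
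$j$ distinct variables are $O(n^{-j})$ for $1\le j\le 2k$, then with probability
at least $1-\delta$ the remainder of order $k$ in Hoeffding's decomposition is
$O(r^k)$, uniformly over the class. No symmetry is assumed, and the number $2k$
cannot be lowered. For identically distributed observations
$\lceil 3k/2\rceil$ derivatives suffice, and two derivatives give a uniform
linearization with error $o(n^{-1/2})$ whenever the normalized Rademacher
average is $o(n^{-1/4})$. This threshold is optimal. A special case of the main
result is a contraction inequality for degenerate U-processes of any order whose
kernels have a bounded mixed derivative.
\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ be a vector of independent observations in a space
$\mathcal X$, let $\F$ be a finite class of functions $f:\mathcal X\to[0,1]$,
and write $f(\X)=(f(X_1),\dots,f(X_n))$. A learning algorithm scores each $f$
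with a statistic $\Phi(f(\X))$ and selects a function with a good score. Since
the selection uses the data, statements about the score must hold for all
$f\in\F$ at once. The usual measure of the cost of this uniformity is the
Rademacher average of $\F(\X)=\{f(\X):f\in\F\}$. For $T\subset\mathbb R^n$ it is
\[
R(T)=\E\sup_{t\in T}\sum_i\epsilon_it_i,
\]
where the $\epsilon_i$ are independent uniform signs. For a confidence parameter
$\delta\in(0,1)$ we set
\begin{equation}
r=\frac{\E R(\F(\X))}{n}+\sqrt{\frac{\ln(n/\delta)}{n}}.\label{r}
\end{equation}

If $\Phi$ is the arithmetic mean, then with probability at least $1-\delta$ all
the scores are within $O(r)$ of their expectations (Bartlett and Mendelson
2002). Maurer (2015) asked which other statistics behave in this way. He proved
such a bound, with the Gaussian average and without the term $\ln n$, for a
class which includes every $\Phi$ with first partial derivatives of order $1/n$
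and mixed second partial derivatives of order $1/n^2$. Maurer and Pontil (2019)
obtained small constants and covered further statistics.

These results rest on the idea that such a statistic is almost linear. Their
conclusion, however, is only that its deviation obeys the same upper bound as
that of a linear statistic. To transfer limit laws, lower bounds or fast rates
from the theory of empirical processes one needs more: the statistic should
equal a sum of independent variables up to an error of smaller order, uniformly
over the class. This paper proves that statement and its analogue at every
order.\bigskip

The natural framework is the decomposition of Hoeffding (1948),
\[
\Phi(f(\X))=H_0(f)+H_1(f)+\dots+H_{k-1}(f)+\Delta_k(f).
\]
Here $H_0$ is the expectation, $H_1$ is a sum of independent centered variables,
and $H_j$ collects the interactions of exactly $j$ observations. The results
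above concern $\Delta_1$. Suppose that the mixed derivatives of $\Phi$ in $j$
distinct variables are bounded by $n^{-j}$ for $1\le j\le m$. For a single
function $f$ and $m=k$, the iterated inequality of Efron and Stein (1981) gives
$\E\Delta_k(f)^2\le n^{-k}$. One might therefore expect that $k$ derivatives
give $\sup_f|\Delta_k(f)|=O(r^k)$.

This is false. Uniformity doubles the number of derivatives needed. We show
that, with probability at least $1-\delta$,
\[
\sup_{f\in\F}|\Delta_k(f)|\le c\,(r^k+r^{m/2})\qquad\text{for }k\le\lceil m/2\rceil ,
\]
where $c$ depends only on $m$. In the worst case both terms are necessary, and
taking more terms of the decomposition does not help. If the observations are
identically distributed, less smoothness is needed, even when $\Phi$ has no
symmetry. In that case
\[
\sup_{f\in\F}|\Delta_k(f)|\le c\,(r^k+n^{-m/3})\qquad\text{for }k\le\lceil 2m/3\rceil .
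\]
In particular, for iid data the bounds on first and second derivatives mentioned
above already give a linearization with error $O(r^2+n^{-2/3})$. This is
negligible on the scale $n^{-1/2}$ for classes with Rademacher average
$o(n^{3/4})$, far beyond the order $\sqrt n$ of Donsker classes. The term
$n^{-m/3}$ cannot be replaced by anything of smaller order than $n^{-3m/8}$. We
do not determine its exact exponent.\bigskip

The closest earlier results are of two kinds. For a single function there are
higher order concentration inequalities (Bobkov, G\"otze and Sambale 2019) and
normal approximations under weak interactions (Maurer and Pontil 2018). For
U-statistics there is the theory of degenerate U-processes (Nolan and Pollard
1987, Arcones and Gin\'e 1993, Sherman 1994, and recently Minsker and Yao 2026).
Cl\'emen\c{c}on, Lugosi and Vayatis (2008) showed how a small degenerate part
leads to fast rates in ranking. That theory allows general classes of kernels.
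It measures the term of order $k$ by the supremum of a Rademacher chaos, by an
integral of the $k/2$-th power of the metric entropy, or by a related chaining
functional. For an entropy of order $u^{-\alpha}$ at scale $u$, with
$1<\alpha<2$, the integral diverges already for $k=2$, although the Rademacher
average is $O(\sqrt n)$. Our bounds use the composite form $\Phi(f(\X))$ and
need no information on the class except its ordinary Rademacher average.

The proof reads Hoeffding's decomposition as a Taylor expansion on a space of
product measures, in the spirit of von Mises (1947). The increment in this
expansion is not small in norm, so Taylor's estimate of the remainder is of no
direct use. Two devices replace it. The first converts a remainder of order $m$
into a Lipschitz function, to which first order methods apply. The second is a
chaining of Taylor polynomials along a sequence of nets.

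Section 2 contains the statements and some examples, and Section 3 contains the
proofs.

\section{Main results}

Throughout, $n\ge3$, the $X_i$ are independent, and $\F$ is a finite class of
measurable functions with values in $[0,1]$. Finiteness only serves to avoid
questions of measurability. The letter $c$ stands for positive constants which
depend only on $m$ and $k$ and may differ between occurrences. We write
$|\cdot|_1$ and $|\cdot|_2$ for the usual norms of vectors and $\|\cdot\|_p$ for
the $L_p$-norm of a random variable.

For $\Phi:[0,1]^n\to\mathbb R$ let $D^i_{y,y'}\Phi$ be the value of $\Phi$ with
its $i$-th argument set to $y$, minus its value with that argument set to $y'$.
For $I\subseteq\{1,\dots,n\}$ and $y,y'\in[0,1]^I$ put
$D^I_{y,y'}=\prod_{i\in I}D^i_{y_i,y_i'}$. We write $\Phi\in\W_m$ if
\begin{equation}
|D^I_{y,y'}\Phi|\le n^{-|I|}\prod_{i\in I}|y_i-y_i'|
\qquad\text{for all }y,y'\text{ and }1\le|I|\le m.\label{W}
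\end{equation}
For smooth $\Phi$ this says that $|\partial_{i_1}\cdots\partial_{i_j}\Phi|\le
n^{-j}$ for distinct indices and $1\le j\le m$. Repeated derivatives in one
variable are not restricted.

Let $E_i$ denote expectation in $X_i$ alone, and define
\[
H_j(f)=\sum_{|I|=j}\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\ \Phi(f(\X)),
\qquad
\Delta_k(f)=\Phi(f(\X))-\sum_{j<k}H_j(f).
\]

\begin{theorem}\label{main}
Let $m\ge2$, $\Phi\in\W_m$, $\delta\in(0,1)$, and let $r$ be given by (\ref{r}).

(i) If $1\le k\le\lceil m/2\rceil$, then with probability at least $1-\delta$
\[
\sup_{f\in\F}|\Delta_k(f)|\le c\,(r^k+r^{m/2}).
\]

(ii) If the $X_i$ are identically distributed and $1\le k\le\lceil 2m/3\rceil$,
then with probability at least $1-\delta$
\[
\sup_{f\in\F}|\Delta_k(f)|\le c\,(r^k+n^{-m/3}).
\]
\end{theorem}

\begin{theorem}\label{lower}
For all $m,k\ge1$ there is a constant $c$ with the following property. Let
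$n\ge c$ and $n^{-1/2}\le g\le1$.

(i) There are independent $X_i$, a class $\F$ with $\E R(\F(\X))\le ng$ and
$\Phi\in\W_m$ such that with probability at least $1/2$
\[
\sup_{f\in\F}|\Delta_k(f)|\ge(g^k+g^{m/2})/c.
\]

(ii) The same holds with identically distributed $X_i$ and the lower bound
$(g^k+n^{-3m/8})/c$.
\end{theorem}

Remarks:

1. The first parts of the two theorems determine the worst case up to constants
for $k\le\lceil m/2\rceil$ and $g\ge\sqrt{(\ln n)/n}$. Theorem \ref{lower} holds
for every $k$, so a longer expansion cannot improve on $g^{m/2}$. The bound
$O(r^k)$ holds for all of $\W_m$ and all independent observations if and only if
$m\ge2k$.

2. For iid observations the bound $O(r^k)$ holds if $m\ge3k/2$ and fails if
$m<4k/3$. Thus linearization with error $O(r^2)$ requires exactly three
derivatives for iid observations, and exactly four for independent ones.

3. The term $\ln n$ in (\ref{r}) matters only if $\E R(\F(\X))$ is of smaller
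order than $\sqrt{n\ln n}$. We claim no optimality for the logarithm in this
range. For $k=1$ the bounds of Maurer (2015) and Maurer and Pontil (2019) do not
contain it, and they hold under weaker conditions than $\Phi\in\W_2$.

4. For $k\ge2$ the product in (\ref{W}) matters. Maurer and Pontil (2019) bound
a second difference by one of the factors $|y_i-y_i'|$ only, which admits
$\Phi(s)=n^{-2}\sum_{i<j}|s_i-s_j|$. Let the $X_i$ be uniform on $2n$ points and
let $\F$ consist of all functions $g1_A$. Then $R(\F(\X))\le ng$. For this
statistic
\[
\Delta_2(g1_A)=-\frac{2g}{n^2}\sum_{i<j}(1_A(X_i)-\Pr A)(1_A(X_j)-\Pr A),
\]
which has modulus at least $g/6$ when $A$ is the set of observed points. So
under the weaker condition the linear term need not improve the order of
approximation.

5. The sum $H_0(f)+H_1(f)$ is an ordinary empirical risk, with the losses
$H_0(f)+n(\E[\Phi(f(\X))|X_i]-H_0(f))$. Each of them has expectation
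$\E\Phi(f(\X))$. A minimizer of $\Phi(f(\X))$ minimizes this empirical risk up
to $2\sup_f|\Delta_2(f)|$. Theorem \ref{main} therefore reduces the minimization
of a nonlinear score to approximate minimization of an average of independent
losses.\bigskip

For limit theorems the error of linearization has to be $o(n^{-1/2})$. The next
result follows from Theorem \ref{main} with $k=2$ and $\delta=1/n$, and from
Theorem \ref{lower} with $g=n^{-1/4}$, $n^{-1/3}$ and $n^{-1/2}$.

\begin{corollary}
Let the laws of the observations, the class $\F$ and $\Phi\in\W_m$ depend on
$n$. Then $\sqrt n\,\sup_f|\Delta_2(f)|\to0$ in probability in each of the
following cases.

(a) The $X_i$ are iid, $m=2$ and $\E R(\F(\X))=o(n^{3/4})$.

(b) The $X_i$ are independent, $m=4$ and $\E R(\F(\X))=o(n^{3/4})$.

(c) The $X_i$ are independent, $m=3$ and $\E R(\F(\X))=o(n^{2/3})$.

\noindent In none of these cases can $o$ be replaced by $O$. For independent
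$X_i$ and $m=2$ the conclusion can fail even if $\E R(\F(\X))\le\sqrt n$.
\end{corollary}

We turn to examples. The first is a U-statistic in which every set of indices
may have its own kernel. It gives a higher order form of the contraction
inequality.

\begin{corollary}\label{contraction}
For each $I$ with $|I|=k$ let $\kappa_I:[0,1]^I\to\mathbb R$ be measurable with
$|D^I_{y,y'}\kappa_I|\le\prod_{i\in I}|y_i-y_i'|$ for all $y,y'$. Then with
probability at least $1-\delta$
\[
\sup_{f\in\F}\Big|\,n^{-k}\sum_{|I|=k}\prod_{i\in I}(1-E_i)\,
\kappa_I\big((f(X_i))_{i\in I}\big)\Big|\le c\,r^k.
\]
\end{corollary}

\begin{proof}
Replace $\kappa_I(y)$ by $D^I_{y,0}\kappa_I$. This adds only functions which
omit a variable, and these are annihilated by $\prod_{i\in I}(1-E_i)$. The new
kernels satisfy $|D^J_{y,y'}\kappa_I|\le\prod_{i\in J}|y_i-y_i'|$ for all
$J\subseteq I$. A set $J$ lies in at most $n^{k-|J|}$ of the sets $I$, so
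$\Phi=n^{-k}\sum_I\kappa_I$ belongs to $\W_{2k}$. The expression to be bounded
is $\Delta_k(f)$, and Theorem \ref{main}(i) applies.
\end{proof}

This covers the class separation criterion of Maurer (2015), which is a multiple
of $n^{-2}\sum_{i<j}a_{ij}(s_i-s_j)^2$ with signs $a_{ij}$, evaluated on
observations from several populations. Its nonlinear part is $O(r^2)$ uniformly
over the class.

A second example, which is not a U-statistic, is the nested average
\[
\Phi(s)=\frac1n\sum_i\psi\Big(\frac1n\sum_{j\ne i}\kappa_{ij}(s_i,s_j)\Big),
\]
of the type used in contrastive learning. Suppose that the $\kappa_{ij}$ and
their derivatives $\partial_1,\partial_2,\partial_1\partial_2$ are uniformly
bounded, and that $\psi$ has $m$ bounded derivatives on the relevant interval.
The mixed derivative of the $i$-th summand in the variables of $I$ is
$O(n^{-|I|})$ for $i\notin I$ and $O(n^{1-|I|})$ for $i\in I$. Hence a fixed
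multiple of $\Phi$ lies in $\W_m$.

Finally let $\xi_1,\dots,\xi_n$ be $L$-Lipschitz maps from $[0,1]$ to a normed
space, let $\xi(s)=n^{-1}\sum_i\xi_i(s_i)$, and let $G$ be a smooth function
whose derivatives of orders $1,\dots,m$ have norm at most $1$ on the convex hull
of the range of $\xi$. Writing a mixed difference as an integral of a derivative
of $G$ gives
\begin{equation}
|D^I_{y,y'}(G\circ\xi)|\le(L/n)^{|I|}\prod_{i\in I}|y_i-y_i'|,
\qquad1\le|I|\le m.\label{composite}
\end{equation}
So $G\circ\xi\in\W_m$ if $L\le1$, whatever the dimension of the space.

\section{The proofs}

We use symmetrization and the contraction inequality for Rademacher averages
(Ledoux and Talagrand 1991). We also use the bounded difference inequality
(Boucheron, Lugosi and Massart 2013): if a function $Z$ of independent variables
changes by at most $b_i$ when the $i$-th variable is changed, then
\[
\Pr\{|Z-\E Z|>x\}\le2e^{-2x^2/|b|_2^2},\qquad
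\|Z-\E Z\|_p\le c\sqrt p\,|b|_2\quad(p\ge1).
\]
In particular
\begin{equation}
\|R(\F(\X))\|_p\le c\sqrt{np}\qquad\text{for }p\ge nr^2.\label{Rmoment}
\end{equation}
For martingale differences $d_i$ and $p\ge2$ we have (Rio 2009)
\begin{equation}
\Big\|\sum_id_i\Big\|_p^2\le(p-1)\sum_i\|d_i\|_p^2.\label{rio}
\end{equation}
The one deep auxiliary result is the following.

\begin{theorem}[Bednorz and Lata\l a 2014, Talagrand 1987]\label{BL}
Let $T\subset[0,1]^n$ be finite. To every $t\in T$ one can assign points
$t^0,t^1,\dots$ in $[0,1]^n$, eventually equal to a point $t^\infty$, so that
$t^a$ takes at most $2^{2^a}$ values as $t$ ranges over $T$ and
\[
|t-t^\infty|_1+\sum_{a\ge0}2^{a/2}|t^a-t^\infty|_2\le c\,R(T).
\]
\end{theorem}

Indeed, Bednorz and Lata\l a prove that $T\subseteq T_1+T_2$, where the
$\ell_1$-radius of $T_1$ and the Gaussian average of $T_2$ are at most $cR(T)$.
Let $t^\infty$ be the component of $t$ in $T_2$. The majorizing measure theorem
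provides the $t^a$. Truncating all coordinates to $[0,1]$ increases none of the
distances.

\subsection{The decomposition as a Taylor expansion}

Until the proof of Theorem \ref{main} is complete we fix $\Phi\in\W_m$. In both
parts of that theorem $k\le m$.

Let $N=n^{2m}$ and $\mathbb G=\{0,1/N,\dots,1\}$. Rounding all functions to
$\mathbb G$ changes $\Phi(f(\X))$ and $r$ by at most $1/N$. Since $H_j(f)$ is a
signed sum of at most $(2n)^j$ conditional expectations of $\Phi(f(\X))$, the
remainder $\Delta_k(f)$ changes by at most $cn^{-m}\le cr^k$. We may therefore
assume that all $f\in\F$ take values in $\mathbb G$.

For a signed measure $\sigma$ on $[0,1]$ with total mass zero put
\[
\|\sigma\|_W=\int_0^1|\sigma([0,u])|\,du
=\sup\Big\{\int\phi\,d\sigma:\phi\text{ is $1$-Lipschitz},\ \phi(0)=0\Big\}.
\]
On probability measures this gives the Wasserstein distance. We recall that for
$0<u\le1$ every set of probability measures on $[0,1]$ contains a $u$-net for
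this distance with at most $e^{c/u}$ elements. The functions $\phi$ above have a
$u$-net of such a size in the supremum norm.

Let $\PP$ be the convex set of $n$-tuples of probability measures on
$\mathbb G$. Let $V$ be the space of $n$-tuples $h=(h_1,\dots,h_n)$ of signed
measures on $\mathbb G$ with total mass zero, with the norm
\[
\|h\|=\frac1n\sum_i\|h_i\|_W.
\]
The diameter of $\PP$ is $1$. For $y\in[0,1]$ let $\pt y$ be the probability
measure with mean $y$ on the grid points adjacent to $y$; for $y\in\mathbb G$ it
is the unit mass at $y$. These measures are stochastically ordered, so
$\|\pt y-\pt{y'}\|_W=|y-y'|$. For $t\in[0,1]^n$ we write
$\pt t=(\pt{t_1},\dots,\pt{t_n})\in\PP$. Then $\|\pt t-\pt s\|=|t-s|_1/n$.

A \emph{dipole} is an element of $V$ whose only nonzero component is
$nN(\pt{u+1/N}-\pt u)$ for some $u\in\mathbb G\setminus\{1\}$. The $nN$ dipoles
form a basis of $V$ in which $\|\cdot\|$ is the $\ell_1$-norm. Hence the norm of
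a $j$-linear form $B$ on $V$ is the maximum of $|B[e_1,\dots,e_j]|$ over tuples
of dipoles. For $j\le m$ there are at most $n^c$ such tuples. We abbreviate
$B[h,\dots,h]$ to $B[h^j]$. We call $B$ \emph{off-diagonal} if it vanishes
whenever two of its arguments are supported on the same single index $i$.

Extend $\Phi$ to $\PP$ by
\[
F(\mu)=\int\Phi\,d\mu_1\cdots d\mu_n.
\]
This function is affine in each $\mu_i$, so its derivatives $F^{(j)}(\mu)$ are
off-diagonal forms. On dipoles with distinct indices $F^{(j)}(\mu)$ is $(nN)^j$
times an average of mixed differences with steps $1/N$. Thus (\ref{W}) gives
\begin{equation}
\|F^{(j)}(\mu)\|\le1\qquad(\mu\in\PP,\ 1\le j\le m).\label{Fj}
\end{equation}
Let $\mu_f\in\PP$ be the tuple of laws of the $f(X_i)$, and put
$w_f=\pt{f(\X)}-\mu_f$. Expanding the product in $F(\mu_f+w_f)$ shows that
\[
H_j(f)=\frac1{j!}F^{(j)}(\mu_f)[w_f^j].
\]
So $\Delta_k(f)$ is a Taylor remainder. By (\ref{Fj}) its modulus is at most
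$1$, and we may assume that $r\le1$. Note also that
$nr^2\ge\ln(n/\delta)>1$.

\subsection{A fixed multilinear form}

\begin{lemma}\label{form}
Let $B$ be an off-diagonal $j$-linear form, $1\le j\le m$, and let $p\ge nr^2$.
With probability at least $1-e^{-p}$
\[
\sup_{f\in\F}|B[w_f^j]|\le c\,\|B\|\,(p/n)^{j/2}.
\]
\end{lemma}

\begin{proof}
Assume $\|B\|=1$. By Markov's inequality it suffices to bound the $L_p$-norm of
the supremum. We begin with a standard decoupling (see de la Pe\~na and Gin\'e
1999). Give each index one of $j$ colours, independently and uniformly, and let
$J_l:V\to V$ erase the components whose colour is not $l$. Since $B$ is
off-diagonal, $B[w^j]$ is $j^j$ times the average of $B[J_1w,\dots,J_jw]$ over
the colourings. It is therefore enough to treat the latter expression for a
fixed colouring.

Put $u(t)=\pt t-\pt0$ and $v_f=u(f(\X))-u(f(\X'))$, where $\X'$ is an
independent copy of $\X$. The colour classes are disjoint, so
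\[
B[J_1w_f,\dots,J_jw_f]=\E_{\X'}B[J_1v_f,\dots,J_jv_f].
\]
Exchanging $X_i$ and $X_i'$ changes the sign of the $i$-th component of $v_f$.
We use Jensen's inequality, insert random signs and expand each difference. This
bounds the $L_p$-norm in question by $2^j\|Z\|_p$, where
\[
Z=\sup_{t\in T}|B[J_1\epsilon u(t),\dots,J_j\epsilon u(t)]|,\qquad
T=\F(\X),\qquad\epsilon h=(\epsilon_ih_i)_i .
\]

Condition on $\X$ and apply Theorem \ref{BL}. Choose the integer $b$ with
$p\le2^b<2p$. Then $u(t)=\sum_{a\ge b}h^a+h^\infty$ with
\[
h^b=u(t^b),\qquad h^a=u(t^a)-u(t^{a-1})\quad(a>b),\qquad
h^\infty=u(t)-u(t^\infty),
\]
and the sum has finitely many nonzero terms. Call $h^a$ a link of level $a$.
There are at most $\exp(c2^a)$ such links. Define the weights
\[
\omega(h^a)=\frac{2^{a/2}}n\Big(\sum_i\|h^a_i\|_W^2\Big)^{1/2},\qquad
\omega(h^\infty)=\|h^\infty\|.
\]
For each $t$ their sum is at most $\rho:=c\,(\sqrt{p/n}+R(T)/n)$.

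Fix a finite level $a$, a link $h$ of this level and a slot $l$. Let $B'$ arise
from $B$ by filling some, possibly none, of the other slots $l'$ with vectors
$J_{l'}\epsilon h'$, where the $h'$ are links of levels at most $a$. The form
$B'$ does not depend on the signs of colour $l$. If we fill slot $l$ with
$J_l\epsilon h$ and the remaining slots with dipoles, we obtain a sum
$\sum\epsilon_i\beta_i$ over the indices of colour $l$, with
$|\beta_i|\le\|B'\|\,\|h_i\|_W/n$. By the bounded difference inequality, filling
slot $l$ therefore multiplies the norm of $B'$ by at most $x\,\omega(h)$, except
with probability $2n^c\exp(-x^22^a/2)$.

At level $a$ there are at most $\exp(c2^a)$ choices of $h$, $l$ and $B'$, and
$2^a\ge\ln n$. Take $x=C\kappa$ with $\kappa\ge1$ and a large constant $C$. Then
all these estimates hold simultaneously, at all levels, with probability at
least $1-e^{-\kappa^2p}$.

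On this event expand each $u(t)$ into its links. In every term fill the slots in
the order of increasing level. Slots containing $h^\infty$ come last, and each
of them contributes a factor of at most $\|h^\infty\|$. Every term is then at
most $(C\kappa)^j$ times the product of its weights, so $Z\le(C\kappa\rho)^j$.
Integration over $\kappa$ gives $(\E_\epsilon Z^p)^{1/p}\le c\rho^j$. Finally
(\ref{Rmoment}), used with exponent $jp$, gives $\|Z\|_p\le c(p/n)^{j/2}$.
\end{proof}

\subsection{A Lipschitz function which controls the remainder}

For $\nu\in\PP$ let
\[
P_\nu(\mu)=\sum_{j<m}\frac1{j!}F^{(j)}(\nu)[(\mu-\nu)^j],\qquad
\Psi_\nu=F-P_\nu .
\]
Both functions are affine in each $\mu_i$, and $\Psi_\nu^{(m)}=F^{(m)}$. We
measure all lower derivatives of $\Psi_\nu$ on a common scale, with the
homogeneity familiar from the extension theorem of Whitney (1934):
\[
\Gamma_\nu(\mu)=\max_{0\le j<m}
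\big((m-j)!\,\|\Psi_\nu^{(j)}(\mu)\|\big)^{1/(m-j)}.
\]
In particular $|\Psi_\nu|\le\Gamma_\nu^m$.

\begin{lemma}\label{gauge}
The function $\Gamma_\nu$ is $1$-Lipschitz on $\PP$. If $S\in\mathbb G^n$ has
the law $\nu_1\otimes\dots\otimes\nu_n$, then
$\E\Gamma_\nu(\pt S)\le c\sqrt{(\ln n)/n}$.
\end{lemma}

\begin{proof}
Let $\gamma=\Gamma_\nu(\mu)$ and $\lambda=\|\mu'-\mu\|$. Taylor's formula and
(\ref{Fj}) give
\[
\|\Psi_\nu^{(j)}(\mu')\|\le\sum_{l=0}^{m-j}
\frac{\gamma^{m-j-l}}{(m-j-l)!}\,\frac{\lambda^l}{l!}
=\frac{(\gamma+\lambda)^{m-j}}{(m-j)!}.
\]
Hence $\Gamma_\nu(\mu')\le\gamma+\lambda$, which is the first assertion.

Put $Z=\Gamma_\nu(\pt S)$, $A=\E Z$, $p=2\ln n$ and $\eta=\sqrt{p/n}$. The
bounded difference inequality gives $\|Z\|_{mp}\le A+c\eta$. Fix $j<m$ and
dipoles $e_1,\dots,e_j$, and let $U=\Psi_\nu^{(j)}(\pt S)[e_1,\dots,e_j]$.
Because $\Psi_\nu^{(j)}$ is affine in each component,
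\[
\E U=\Psi_\nu^{(j)}(\nu)[e_1,\dots,e_j]=0.
\]
For the same reason, changing one coordinate of $S$ changes $U$ by exactly
$\Psi_\nu^{(j+1)}(\pt S)[e_1,\dots,e_j,h]$ for some $h$ with $\|h\|\le1/n$. The
modulus of this change is at most $Z^{m-j-1}/n$. The $i$-th Doob martingale
difference of $U$ is a conditional expectation of such a change, so (\ref{rio})
yields
\[
\|U\|_p\le\eta\,\|Z^{m-j-1}\|_p\le c\,\eta\,(A+\eta)^{m-j-1}.
\]
Taking the maximum over the $n^c$ tuples of dipoles costs a factor
$n^{c/p}\le c$. Thus $\E\|\Psi_\nu^{(j)}(\pt S)\|$ obeys the same bound. By
Jensen's inequality
\[
A\le c\,(A+\eta)\sum_{j<m}\Big(\frac\eta{A+\eta}\Big)^{1/(m-j)}
\le c\,(A+\eta)^{1-1/m}\eta^{1/m}.
\]
This implies $A\le c\eta$.
\end{proof}

Since $\Gamma_\nu(\nu)=0$, the lemma also gives
\begin{equation}
\|\Psi_\nu^{(j)}(\mu)\|\le\|\mu-\nu\|^{m-j}\qquad(0\le j<m).\label{taylor}
\end{equation}

\subsection{Identically distributed observations}

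The next lemma is needed only for part (ii) of Theorem \ref{main}. Its proof
uses random exchanges as in Maurer (2015), but within a single sample. The idea
of bounding an increment by giving its two ends the same conditional law appears
in Schechtman (2006).

\begin{lemma}\label{iid}
Let the $X_i$ be iid and let $\Gamma$ be $1$-Lipschitz on $\PP$. Let $\nu\in\PP$
have identical components, let $S$ have the law $\nu_1^{\otimes n}$, and let
$p\ge\max\{nr^2,n^{1/3}\}$. With probability at least $1-e^{-p}$, for all
$f\in\F$,
\[
\Gamma(\pt{f(\X)})\le\E\Gamma(\pt S)+\|\mu_f-\nu\|+c\sqrt{p/n}.
\]
\end{lemma}

\begin{proof}
Note that $1/p\le\sqrt{p/n}$. Let $\pi$ be a uniform random permutation,
independent of $\X$, and write $t\circ\pi=(t_{\pi(i)})_i$. Put
\[
\bar\Gamma(t)=\E_\pi\Gamma(\pt{t\circ\pi}),\qquad
Y_t=\Gamma(\pt{t\circ\pi})-\bar\Gamma(t).
\]
Permuting the sample does not change its law, so it suffices to bound
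$\bar\Gamma(f(\X))+Y_{f(\X)}$.

\emph{The symmetric part.} Let $\hat t$ be the empirical law of the coordinates
of $t$. We have $\|\hat t-\hat s\|_W=\min_\tau|t\circ\tau-s|_1/n$, the minimum
being over permutations. Hence
$|\bar\Gamma(t)-\bar\Gamma(s)|\le\|\hat t-\hat s\|_W$. Also
$\E\bar\Gamma(S)=\E\Gamma(\pt S)$ and $\E\|\hat S-\nu_1\|_W\le n^{-1/2}$.
Therefore
\[
\bar\Gamma(f(\X))\le\E\Gamma(\pt S)+n^{-1/2}+\|\mu_f-\nu\|
+\|\widehat{f(\X)}-\mu_{f,1}\|_W .
\]
For a fixed $1$-Lipschitz $\phi$, symmetrization and contraction give
\[
\E\sup_f\int\phi\,d\big(\widehat{f(\X)}-\mu_{f,1}\big)\le2r.
\]
Apply the bounded difference inequality and a union bound over a $(1/p)$-net of
the functions $\phi$, which has at most $e^{cp}$ elements. It follows that
$\sup_f\|\widehat{f(\X)}-\mu_{f,1}\|_W\le c\sqrt{p/n}$, except with probability
$e^{-3p}$.

\emph{Increments of $Y$.} We always have $|Y_t-Y_s|\le2|t-s|_1/n$. We claim that
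for every vector $y$, every permutation $\tau$ with $y\circ\tau=y$ and $q\ge1$,
\begin{equation}
\|Y_t-Y_{t\circ\tau}\|_q\le c\sqrt q\,|t-y|_2/n.\label{swap}
\end{equation}
Suppose first that $\tau$ is a product of disjoint transpositions. Let $\sigma$
be a uniform random subset of these transpositions and $\tau_\sigma$ their
product. We may realize $\pi$ as $\tau_\sigma\circ\pi'$ with an independent
uniform $\pi'$. Given $\pi'$, the increment is $U(\sigma)-U(\sigma^c)$, where
$U(\sigma)=\Gamma(\pt{t\circ\tau_\sigma\circ\pi'})$ and $\sigma^c$ is the
complementary set. It has mean zero. Adding or removing the transposition of $i$
and $i'$ changes it by at most $4|t_i-t_{i'}|/n$. Since
$|t-t\circ\tau|_2\le2|t-y|_2$, the bounded difference inequality gives
(\ref{swap}).

In general each cycle of $\tau$ is a product of two reflections of that cycle.
So $\tau=\tau_1\circ\tau_2$ with involutions $\tau_1,\tau_2$ which preserve $y$.
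As $|t\circ\tau_1-y|_2=|t-y|_2$, two applications of the first case prove
(\ref{swap}). Taking $y=0$ and averaging over all $\tau$ we also obtain
\begin{equation}
\|Y_t\|_q\le c\sqrt{q/n}.\label{single}
\end{equation}

\emph{Chaining.} Condition on $\X$ and apply Theorem \ref{BL} to $T=\F(\X)$. Let
$p\le2^b<2p$. For $a\ge b$ put $K_a=\lceil2^{2(a-b)/3}\rceil$, and let $y^a$ be
$t^a$ with its coordinates rounded down to multiples of $1/K_a$. The level sets
of $y^a$ divide the indices into at most $K_a+1$ blocks. Fix a $K_a2^{-a}$-net
of probability measures on $[0,1]$. The \emph{label} of $t$ at level $a$
consists of $y^a$ and, for each block, a nearest net point to the empirical law
of the coordinates of $t^\infty$ in that block. The number of labels is at most
\[
2^{2^a}\exp\big(c(K_a+1)2^a/K_a\big)\le\exp(c2^a).
\]
The number of sequences of labels at the levels $b,\dots,a$ is therefore also at
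most $\exp(c2^a)$. For each such sequence choose, among the $v\in T$ which have
it, one for which $|v^\infty-y^a|_2$ is least. Write $s^a=v^\infty$ for the
choice belonging to the sequence of $t$. Then
\[
|s^a-y^a|_2\le|t^\infty-y^a|_2\le|t^\infty-t^a|_2+\sqrt n/K_a ,
\]
and in particular $s^a\to t^\infty$.

On each block of $y^a$ the empirical laws of $s^a$ and $s^{a+1}$ are within
$2K_a2^{-a}$ of each other. So there is a permutation $\tau$ with
$y^a\circ\tau=y^a$ and $|s^a\circ\tau-s^{a+1}|_1/n\le2K_a2^{-a}$. We choose it
as a function of the sequence of labels up to level $a+1$. Now use (\ref{swap})
with $q=C2^a$ and (\ref{single}) with $q=C2^b$, for a large constant $C$,
followed by Markov's inequality and a union bound. Except with probability
$e^{-3p}$ we obtain, for all $t$ and $a\ge b$,
\[
|Y_{s^b}|\le c\sqrt{p/n},\qquad
|Y_{s^{a+1}}-Y_{s^a}|\le c\,2^{a/2}|s^a-y^a|_2/n+4K_a2^{-a}.
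\]
Summing over $a$, and adding the step from $t^\infty$ to $t$, gives
\[
\sup_{t\in T}|Y_t|\le c\Big(\frac{R(T)}n+\sqrt{\frac pn}
+\sum_{a\ge b}\frac{2^{a/2}}{K_a\sqrt n}+\sum_{a\ge b}\frac{K_a}{2^a}\Big)
\le c\Big(\frac{R(T)}n+\sqrt{\frac pn}+\frac1p\Big).
\]
By (\ref{Rmoment}), $R(T)\le c\sqrt{np}$ except with probability $e^{-3p}$. The
three exceptional events have total probability at most $e^{-p}$.
\end{proof}

\subsection{Chaining the Taylor polynomials}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\eta_a=\sqrt{2^a/n}$. Let $a_0$ and $a_1$ be the least integers with
$\eta_{a_0}\ge r$ and $\eta_{a_1}\ge1$. Then $2^{a_0}\ge\ln n$ and
$\exp(-2^{a_0})\le\delta/3$. In each of the two cases we shall construct
nonrandom points $\nu_a=\nu_a(f)\in\PP$ and numbers $\lambda_a=\lambda_a(f)$,
for $a_0\le a\le a_1$, such that $\nu_a(f)$ takes at most $\exp(c2^a)$ values as
$f$ varies and
\[
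\|\mu_f-\nu_a\|\le\lambda_a,\qquad
1=:\lambda_{a_0-1}\ge\lambda_{a_0}\ge\dots\ge\lambda_{a_1}.
\]
(In this proof the subscript of $\nu_a$ is a level.) We first derive a bound
which is valid for any such system.

Let $Q_{a_0}=P_{\nu_{a_0}}$ and $Q_a=P_{\nu_a}-P_{\nu_{a-1}}$ for $a>a_0$. These
are polynomials of degree less than $m$ with off-diagonal derivatives. We have
\begin{equation}
\|Q_a^{(l)}(\nu_a)\|\le c\,\lambda_{a-1}^{m-l}\qquad(1\le l<m).\label{Q}
\end{equation}
For $a=a_0$ this is (\ref{Fj}). For $a>a_0$ it follows from (\ref{taylor}),
because $Q_a^{(l)}(\nu_a)=\Psi_{\nu_{a-1}}^{(l)}(\nu_a)$. For $1\le j<m$,
\[
Q_a^{(j)}(\mu_f)[w_f^j]=\sum_{l=j}^{m-1}\frac1{(l-j)!}
Q_a^{(l)}(\nu_a)[w_f^j,(\mu_f-\nu_a)^{l-j}].
\]
The $l$-th term has modulus at most $\lambda_a^{l-j}$ times the maximum over
dipoles of
\[
|Q_a^{(l)}(\nu_a)[w_f^j,e_1,\dots,e_{l-j}]|.
\]
The $j$-linear forms which are applied to $w_f$ here depend on $f$ only through
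$\nu_{a-1}$ and $\nu_a$. So there are at most $\exp(c2^a)$ of them. We apply
Lemma \ref{form} to each, with $p=C2^a$ and $C$ large, and use (\ref{Q}). Except
with probability $\delta/3$ we obtain
\begin{equation}
|Q_a^{(j)}(\mu_f)[w_f^j]|\le c\,\eta_a^j\lambda_{a-1}^{m-j}
\qquad\text{for all }f,\ a\text{ and }1\le j<m.\label{link}
\end{equation}

Now fix a level $b$ between $a_0$ and $a_1$. Then
\[
F=\sum_{a\le b}Q_a+\Psi_{\nu_b},\qquad
\Psi_{\nu_b}=\sum_{b<a\le a_1}Q_a+\Psi_{\nu_{a_1}}.
\]
We take the Taylor remainder of order $k$ at $\mu_f$ in the first identity, and
use the second identity for the derivatives of $\Psi_{\nu_b}$. This gives
\begin{align*}
\Delta_k(f)={}&\Psi_{\nu_b}(\pt{f(\X)})-\Psi_{\nu_b}(\mu_f)
+\sum_{j=k}^{m-1}\frac1{j!}\sum_{a\le b}Q_a^{(j)}(\mu_f)[w_f^j]\\
&-\sum_{j=1}^{k-1}\frac1{j!}\Big(\sum_{b<a\le a_1}Q_a^{(j)}(\mu_f)[w_f^j]
+\Psi_{\nu_{a_1}}^{(j)}(\mu_f)[w_f^j]\Big).
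\end{align*}
By (\ref{taylor}) the last term in the bracket has modulus at most
$\lambda_{a_1}^{m-j}\le\eta_{a_1+1}^j\lambda_{a_1}^{m-j}$. Together with
(\ref{link}) we arrive at
\begin{equation}
|\Delta_k(f)|\le\Gamma_{\nu_b}(\pt{f(\X)})^m+\lambda_b^m
+c\sum_{j=k}^{m-1}\sum_{a=a_0}^{b}\eta_a^j\lambda_{a-1}^{m-j}
+c\sum_{j=1}^{k-1}\sum_{a=b+1}^{a_1+1}\eta_a^j\lambda_{a-1}^{m-j}.\label{master}
\end{equation}

\emph{Part (i).} Let $d_\X(f,f')=|f(\X)-f'(\X)|_1/n$, $d=\E d_\X$ and
$\Lambda(\X)=\sup_{f,f'}|d_\X-d|$. Then $\|\mu_f-\mu_{f'}\|\le d(f,f')$.
Symmetrization and contraction give $\E\Lambda(\X)\le8r$. So there is a fixed
$\mathbf x\in\mathcal X^n$ with
\[
\Lambda(\mathbf x)+R(\F(\mathbf x))/n\le9r.
\]
Apply Theorem \ref{BL} to $\F(\mathbf x)$. For each value of $t^a$ choose, among
the functions to which this value is assigned, one whose values on $\mathbf x$
are closest to $t^a$ in $|\cdot|_1$. For $t=f(\mathbf x)$ call this function
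$f_a$. Then
\[
d(f,f_a)\le9r+2|t-t^a|_1/n\le cr+2|t^\infty-t^a|_2/\sqrt n ,
\]
and hence $\sum_{a=a_0}^{a_1}\eta_ad(f,f_a)\le cr$. Put $\nu_a=\mu_{f_a}$ and
$\lambda_a=\max_{a\le a'\le a_1}d(f,f_{a'})$. Since the $\eta_a$ grow
geometrically and $\eta_{a_0}\le\sqrt2\,r$, the numbers
$x_a=\eta_a\lambda_{a-1}$ satisfy
\[
\sum_{a=a_0}^{a_1+1}x_a\le cr.
\]
Let $b$ be the least integer with $\eta_b\ge\sqrt r$. Then
$\lambda_b\le c\sqrt r$. By Lemma \ref{gauge},
\[
\Gamma_{\nu_b}(\pt{f(\X)})\le\Gamma_{\nu_b}(\pt{f_b(\X)})+\lambda_b+\Lambda(\X).
\]
The same lemma, the bounded difference inequality and a union bound over the
functions $f_b$ show that the first term is at most $c\eta_b$ for all $f$,
except with probability $\delta/3$. Likewise $\Lambda(\X)\le cr$ except with
probability $\delta/3$. The first two terms of (\ref{master}) are then at most
$cr^{m/2}$.

Consider the first double sum. If $2j\le m$, its terms are at most $x_a^j$, and
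their sum over $a$ is at most $cr^j\le cr^k$. If $2j>m$, they equal
$x_a^{m-j}\eta_a^{2j-m}$, and their sum is at most
$cr^{m-j}\eta_b^{2j-m}\le cr^{m/2}$. In the second double sum $2j<m$, by the
assumption on $k$. Its terms are at most $x_a^j\lambda_b^{m-2j}$, and their sum
is at most $cr^{m/2}$. This proves (i).

\emph{Part (ii).} Now each $\mu_f$ has identical components. So the set of all
$\mu_f$ contains a $2^{-a}$-net with at most $\exp(c2^a)$ elements. Let $\nu_a$
be a nearest net point to $\mu_f$ and $\lambda_a=2^{-a}$. Let $b$ be the least
integer $b\ge a_0$ with $2^b\ge n^{1/3}$. Then
\[
\lambda_b\le n^{-1/3}\le\eta_b\le\sqrt2\max\{r,n^{-1/3}\}.
\]
Apply Lemma \ref{iid} with $p=C2^b$ to each of the functions $\Gamma_{\nu_b}$,
and use Lemma \ref{gauge} for their expectations. Except with probability
$\delta/3$ we get $\Gamma_{\nu_b}(\pt{f(\X)})\le c\eta_b$ for all $f$. The first
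two terms of (\ref{master}) are then at most $c(r^k+n^{-m/3})$.

The terms with $a=a_0$ are at most $cr^k$. For $a>a_0$,
\[
\eta_a^j\lambda_{a-1}^{m-j}\le c\,n^{-j/2}\,2^{a(3j/2-m)}.
\]
In the first double sum there are three cases. If $3j<2m$, the sum over $a$ is
at most $cn^{-j/2}\le cr^k$. If $3j=2m$, then $j\ge2$ and the sum is at most
$cn^{-j/2}\ln n\le cr^j\le cr^k$. If $3j>2m$, then either $b=a_0$ and there are
no further terms, or $2^b<2n^{1/3}$ and the sum is at most $cn^{-m/3}$. In the
second double sum $3j<2m$, by the assumption on $k$, and $2^a\ge n^{1/3}$. So it
is also at most $cn^{-m/3}$. This proves (ii).
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
It is enough to give a separate example for each of the three terms.

\emph{The term $g^k$.} Let the $X_i$ be iid and uniform on a set of $M$ points.
Let $\F$ consist of the indicators of sets with $d=\lfloor ng\rfloor$ points, so
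that $R(\F(\X))\le ng$. The function
\[
\Phi(s)=n^{-k}\sum_{|I|=k}\prod_{i\in I}(s_i-d/M)
\]
lies in $\W_m$, and $\Delta_k(f)=\Phi(f(\X))$ for all $f\in\F$. If $M$ is large
enough, the observations are distinct with probability at least $1/2$, and the
indicator of $d$ of them gives
$\Delta_k(f)\ge\frac12n^{-k}\binom dk\ge g^k/c$.

\emph{The other two terms.} The idea is that each function writes its own name
into the fine digits of its values. The statistic reads the name and then tests
the data for a rare event attached to it.

Let $X_i=(B_i,Y_i)$, where the $B_i$ are fair bits and all $B_i$ and $Y_i$ are
independent. The class consists of the functions
\[
f_\theta(B,Y)=(2B+u_\theta(Y))/3,\qquad\theta\in\Theta,
\]
where $u_\theta$ takes values in $[0,1]$. There are $6$-Lipschitz functions
$\beta:[0,1]\to[-1,1]$ and $\upsilon:[0,1]\to[0,1]$ which map $(2B+u)/3$ to
$2B-1$ and to $u$, respectively. Fix a smooth $\chi:\mathbb R\to[0,1]$ which is
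$0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. We recall that $\{0,1\}^K$
contains at least $e^{K/8}$ points with mutual Hamming distances at least $K/4$.

For (i) let $Y_i=i$. Choose $\Theta\subseteq\{0,1\}^n$ with
$\lceil e^{ng/8}\rceil$ points at mutual distances at least $n/4$, and put
$u_\theta(i)=\sqrt g\,\theta_i$. The maximal inequality for finite sets gives
$R(\F(\X))\le\frac13\sqrt{2ng\ln|\Theta|}\le ng$. Define
\[
L_\theta(s)=\frac1n\sum_i\big|\min\{\upsilon(s_i)/\sqrt g,1\}-\theta_i\big|,
\qquad A_\theta=\chi(1-4L_\theta).
\]
Then $A_\theta(f_\theta(\X))=1$. Moreover $L_\theta+L_{\theta'}\ge1/4$ for
$\theta\ne\theta'$, while $L_\theta\le1/16$ on the support of $A_\theta$.

For (ii) let $K=\lceil n^{1/4}\rceil$ and let the $Y_i$ be uniform on
$\{0,\dots,K-1\}$. Choose $\Theta\subseteq\{0,1\}^K$ with $\lceil e^{K/8}\rceil$
points at mutual distances at least $K/4$, and put
$u_\theta(l)=(l+\theta_l/2)/K$. Grouping the indices by the value of $Y_i$ gives
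$R(\F(\X))\le\sqrt{n/K}\le ng$. The map $\zeta:[0,1]\to\mathbb R^K$ with
\[
\zeta_l(u)=\max\Big\{0,\frac1{2K}-\Big|u-\frac{l+1/2}K\Big|\Big\}
\]
is $1$-Lipschitz for the Euclidean norm. Define
\[
L(s)=\frac{K^{3/2}}n\sum_i\zeta(\upsilon(s_i)),\qquad
z_\theta=\frac\theta{2\sqrt K},\qquad
A_\theta=\chi\big(1-25\,|L-z_\theta|_2^2\big).
\]
The $z_\theta$ have mutual distances at least $1/4$, while
$|L-z_\theta|_2\le1/10$ on the support of $A_\theta$. Let $\hat q$ be the vector
of empirical frequencies of the $Y_i$ and $q$ its mean. Then
\[
|L(f_\theta(\X))-z_\theta|_2\le\tfrac12\sqrt K\,|\hat q-q|_2 .
\]
So $A_\theta(f_\theta(\X))=1$ for all $\theta$ whenever
$|\hat q-q|_2\le1/(10\sqrt K)$. We have $\E|\hat q-q|_2\le n^{-1/2}$. By the
bounded difference inequality this event fails with probability at most
$2e^{-n/(cK)}$ for large $n$, even after conditioning on any $k$ observations.

The rest of the construction is common to both cases. Put
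$\omega=c_0\sqrt{(\ln|\Theta|)/n}$ with a small absolute constant $c_0$. Then
$\omega$ is of order $\sqrt g$ in (i) and of order $n^{-3/8}$ in (ii), and
$n\omega^2\ge n^{1/4}/c$. For sign vectors $v^\theta$ let
\[
M_\theta(s)=\frac1n\sum_iv^\theta_i\beta(s_i),\qquad
\Phi=\omega^m\sum_{\theta\in\Theta}A_\theta\,\chi(M_\the\omega).
\]
The value $M_\theta(f(\X))=n^{-1}\sum_iv^\theta_i(2B_i-1)$ is the same for all
$f\in\F$. By the standard lower bound for binomial tails it exceeds $\omega$
with probability at least $\exp(-Cn\omega^2)\ge|\Theta|^{-1/2}$, where $C$ is
absolute and $c_0$ is small enough. If the $v^\theta$ are drawn independently
and uniformly, these events are independent given the $B_i$. Hence there is a
fixed choice of the $v^\theta$ for which, with probability at least $3/4$, some
$M_\theta$ exceeds $\omega$.

The function $\omega^{-m}\Phi$ has the form $G\circ\xi$ of (\ref{composite}).
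Here $\xi$ collects the statistics $M_\theta/\omega$, together with the
$L_\theta$ in (i) or $L$ in (ii). The norm is the maximum of the absolute values
of the scalar statistics and, in (ii), of the Euclidean norm of $L$. The maps
$\xi_i$ are $(c/\omega)$-Lipschitz. On the convex hull of the range of $\xi$ the
summands of $G$ have disjoint supports, so its derivatives up to order $m$ have
norm at most $c$ there. Since $\omega\le1$, (\ref{composite}) shows that
$\Phi/c\in\W_m$.

If $A_\theta(f_\theta(\X))=1$, then
$\Phi(f_\theta(\X))=\omega^m\chi(M_\theta/\omega)$. So with probability at least
$1/2$ some $\theta$ has $\Phi(f_\theta(\X))=\omega^m$. On the other hand, fix
$\theta$ and the values of at most $k$ observations. For large $n$ the
conditional probability that $\Phi(f_\theta(\X))\ne0$ is at most
$e^{-n\omega^2/8}$ in (i), with the additional term $2e^{-n/(cK)}$ in (ii).
Recall that $H_j(f_\theta)$ is a signed sum of at most $(2n)^j$ conditional
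expectations, each given at most $j$ observations, and that
$0\le\Phi\le\omega^m$. Therefore, for every sample and every $\theta$,
\[
\sum_{j<k}|H_j(f_\theta)|\le c\,n^k\exp(-n^{1/4}/c)\,\omega^m\le\omega^m/2
\]
once $n$ is large. It follows that $\sup_f|\Delta_k(f)|\ge\omega^m/2$ with
probability at least $1/2$. Dividing $\Phi$ by $c$ gives the terms $g^{m/2}$ and
$n^{-3m/8}$.
\end{proof}

\noindent\emph{Typographical correction.} In the proof of Theorem \ref{lower},
the displayed definition of the statistic common to both cases should read
$\Phi=\omega^m\sum_{\theta\in\Theta}A_\theta\,\chi(M_\theta/\omega)$.

\end{document}
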